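\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}\enspace\ignorespaces}

\title{Understanding the Length--Coverage Trend: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model can learn a fact in isolation and never see it used in a chain of
reasoning. Which mixture of facts and chains best prepares it to use that
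fact? For linear attention on a state-tracking task, Huang, Zhang, Payani and
Mirzasoleiman proved that the optimal weight on facts is unique and lies within
$O(\sqrt{\log(2/\delta)}/N)$ of an explicit function of chain length and
coverage. Here $N$ is the number of entities and $\delta$ is the failure
probability. We give a simpler, self-contained proof of the full theorem. All
randomness is handled by one tail bound for linear statistics, the chain
moments follow from a one-line matrix identity, and Rouch\'e's theorem turns an
estimate of the error into the uniqueness and location of its minimizer. The
proof needs no martingale, no count of colliding paths, and no differentiation
of the training dynamics in the mixture weight.
\end{abstract}

\section{Introduction}
To use a fact in the middle of a reasoning chain, a model must have stored the
fact and must attend to the right relation at that step. If the fact never
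occurs in a training chain, these two abilities come from different data.
Atomic examples supply the first and reasoning traces supply the second.

\citet{source} quantify this tradeoff for a linear-attention model trained by
gradient flow. Suppose that chains have length $L$ and may use a fraction $p$
of the facts, and give atomic examples the loss weight $\beta$. They find that
the error on the remaining facts falls, to leading order, in proportion to
\begin{equation}\label{eq:g}
 g(\beta)=\beta(1-\beta)\Bigl(\beta+\frac{1-\beta}{pL}\Bigr).
\end{equation}
Their length--coverage theorem says that the true optimal weight is unique and
close to the maximizer of $g$.

The proof is much longer than this formula suggests. It derives an exact cubic
for each set of held facts and writes it in terms of path statistics, some of
which involve two paths glued along an edge. It bounds the bias of $2L+1$
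statistics by collision and falling-factorial estimates, concentrates them
with an exchange martingale, and carries the errors through ratios. It then
controls the flow together with two derivatives in $\beta$, which a concavity
argument needs for uniqueness. We ask: \textbf{how much must one know about
the held facts, and about the flow, to locate the optimum?}

For the held facts, two numbers suffice. View the retained facts as the edges
of a directed graph on the entities, so that reasoning chains are walks. We
need only the \textbf{operator norm} of the centered adjacency matrix and
\textbf{one weighted average of the out-degrees}. For the flow, it suffices to
estimate \textbf{values}, provided that $\beta$ is allowed to be complex. The
estimates are no harder for complex $\beta$ than for real $\beta$, and they
control derivatives automatically.

\paragraph{Contributions.}
We simplify each of the three parts of the argument. First, we replace the
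analysis of nonlinear path statistics by one linear tail bound
(Lemma~\ref{lem:mask}) and Cauchy--Schwarz (Lemma~\ref{lem:moments}). Second,
one Picard iteration gives existence of the flow, its a priori bound, and its
holomorphy in $\beta$. After that, only the diagonal routing coefficients have
to be computed (Lemma~\ref{lem:flow}). Third, a factorization of $g'$ and
Rouch\'e's theorem replace the separate slope and curvature estimates on three
intervals. The hypotheses, the conclusion and the rate are those of the
original theorem.

\section{Related Work}
\paragraph{Reasoning data and transformer theory.}
The model and the theorem are due to \citet{source}, whose proof is the only
earlier one we know. We also owe to that proof the plan of expanding the flow
in powers of $1/N^2$, the initial velocity $v$ in \eqref{eq:v}, the bound on
fact probabilities that makes the flow slow, and the cubic \eqref{eq:g}. We
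derive all of these again and use none of its lemmas. Their balance assumption
was motivated by the simply transitive state-tracking tasks of \citet{cot}.
Gradient flow for linear attention was analyzed earlier by \citet{zhang}, and
\citet{takanami} study chain-of-thought supervision and inference beyond the
training length. Those works address questions other than the mixture weight
considered here.

\paragraph{Quasi-randomness and analytic dependence.}
The general tools we use are classical. The principle that a spectral bound
controls subgraph counts belongs to the theory of quasi-random graphs
\citep{cgw}. Our tail bound uses the comparison of negatively correlated
indicators with independent ones due to \citet{ps}, and we pass to the
operator norm by the usual net argument \citep{vershynin}. Obtaining analytic
dependence on a parameter from Picard iterates is textbook material
\citep[Chapter~1]{cl}. Our contribution is to show that these tools suffice
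here. In particular, an operator norm of order $N^{-1/2}$ still yields the rate
$1/N$, because all first-order errors except one vanish or only rescale the
objective.

\section{Setting: state tracking}
We restate the setting of \citet{source} with as many relations as entities,
as their theorem requires.

\subsection{Preliminaries}
\begin{definition}[Facts, chains, and the held set]
Let $N,L\ge2$ and $[N]=\{1,\ldots,N\}$. Each relation $r\in[N]$ is a
permutation $\pi_r$ of the entities $[N]$. A \emph{fact} is a pair $a=(e,r)$,
so there are $D=N^2$ facts. A \emph{chain}
$\chi=(r_1,\ldots,r_L,e_0)\in[N]^{L+1}$ has states
$e_\ell=\pi_{r_\ell}(e_{\ell-1})$ and uses the facts
$a_\ell=(e_{\ell-1},r_\ell)$ for $\ell\in[L]$. Let $q=1-p\in(0,1)$ with $qD$ an
integer. The \emph{held set} $\gH$ is a uniformly random set of $qD$ facts. Its
complement $\gS$ is the set of \emph{retained} facts.
\end{definition}

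\begin{definition}[Three populations]
For a fixed held set, $\E_{\rm at}$ averages uniformly over all chains, $\E_S$
over the chains with $a_1,\ldots,a_L\in\gS$, and $\E_{H,\ell}$ over the chains
with $a_\ell\in\gH$. We write $\Pr_{\rm at}$ and $\Pr_S$ for the first two laws.
\end{definition}

\subsection{Linear attention and the optimal mixture}
\begin{definition}[Scalar linear attention]
The parameters are $\theta=(w,b,C)$: a value $w_r$ for each relation, a score
$b_a$ for each fact, and an $L\times L$ routing matrix $C$. Put
$a_{\ell j}=(e_{\ell-1},r_j)$, so that $a_{\ell\ell}=a_\ell$. The prediction at
step $\ell$ is
\[
 f_\ell(\chi;\theta)=\sum_{j=1}^L C_{j\ell}\,w_{r_j}\,b_{a_{\ell j}}.
\]
Its target is $y_{a_\ell}=\zeta_{e_\ell}$, where $\zeta_e=(2e-N-1)/N$ and
$y_{(e,r)}=\zeta_{\pi_r(e)}$.
\end{definition}

This is the head $WX[(X^\top BX)\odot\widetilde C]$ of \citet{source}, written
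in its trainable coordinates.

\paragraph{Training and evaluation.}
For an atomic weight $\beta\in[0,1]$, let $\theta_\beta(t)$ solve
$\dot\theta=-\nabla\mathcal L_\beta(\theta)$, where
\[
 \mathcal L_\beta(\theta)=\frac\beta2\,\E_{\rm at}(f_1-y_{a_1})^2
 +\frac{1-\beta}{2L}\sum_{\ell=1}^L\E_S(f_\ell-y_{a_\ell})^2 .
\]
The initial point $\theta_0$ has $w_r=1$, $b=0$, and $C=E_{11}$, the matrix
whose only nonzero entry is $C_{11}=1$. The quantity to be minimized over
$\beta$ is the held-transition error
\[
 \mathcal E_H(\theta)=\frac1{2(L-1)}\sum_{\ell=2}^L
 \E_{H,\ell}(f_\ell-y_{a_\ell})^2
\]
at a fixed training time $\tau$.

\begin{assumption}[Balance]\label{ass:balance}
For all entities $e,e'$ there is exactly one relation $r$ with $\pi_r(e)=e'$.
\end{assumption}

\begin{theorem}[Length--coverage trend; \citealp{source}]\label{thm:main}
Fix $L\ge2$, $p=1-q\in(0,1)$ and $\tau>0$. There are $\eta_0,K>0$, depending
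only on $L,p,\tau$, with the following property. Let
Assumption~\ref{ass:balance} hold, let $\delta\in(0,1)$, and suppose that
\[
 \eta:=\frac{\sqrt{\log(2/\delta)}}{N}\le\eta_0 .
\]
With probability at least $1-\delta$ over $\gH$, the function
$\beta\mapsto\mathcal E_H(\theta_\beta(\tau))$ has a unique minimizer
$\beta^*$ on $[0,1]$. It lies in $(1/3,2/3)$ and satisfies
\[
 \bigl|\beta^*-\bar\beta\bigl(L(1-q)\bigr)\bigr|\le K\eta,
 \qquad\text{where}\quad
 \bar\beta(z)=\frac1{2-z+\sqrt{z^2-z+1}} .
\]
The function $\bar\beta$ is strictly increasing on $(0,\infty)$, so
$\bar\beta(L(1-q))$ grows with $L$ and falls with $q$.
\end{theorem}

For fixed $\delta$, the condition $\eta\le\eta_0$ holds for all large $N$, which
gives the statement in its original form. Appendix~\ref{app:proof} contains the
whole proof. It follows the two factors of \eqref{eq:g}: to leading order, the
score of a held fact is proportional to $\beta$, and the routing coefficient
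$C_{\ell\ell}$ that reads it is proportional to
$(1-\beta)(\beta+(1-\beta)/(pL))$.

\section{Conclusion}
The length--coverage theorem follows from a linear tail bound, elementary
matrix estimates, and a first-order expansion of the flow at complex weights.
Randomness is used only to obtain the two inequalities \eqref{eq:good}. The
conclusion therefore also holds for any deterministically chosen held set of
size $qN^2$ that satisfies them.

\paragraph{Limitations.}
Like the original theorem, ours keeps $L$, $p$ and $\tau$ fixed as $N$ grows,
so it describes an early phase of training. The original proof records explicit
constants, although its theorem states only their dependence on $L,p,\tau$. We
prove the same dependence and do not evaluate $K$ or $\eta_0$.

\appendix
\section{Proof of the length--coverage theorem}\label{app:proof}

Put $\lambda=1-\beta$ and $z=pL$. Constants in $O(\cdot)$ depend only on
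$L,p,\tau$. In particular, they are uniform over $t\in[0,\tau]$ and over
\emph{complex} $\beta$ with $|\beta|\le2$. We take $\eta_0\le1$ as small as
needed. Since $\eta\ge0.8/N$, this makes $N$ large, and $1/D=O(\eta)$.

On $\R^N$ we use the inner product $\ip{u}{u'}=\frac1N\sum_eu_eu'_e$. Error
terms in $\R^N$ are measured in its norm, and matrices carry the operator norm.
Products of vectors are entrywise, and $\one$ is the all-ones vector. The code
$\zeta$ satisfies $|\zeta_e|\le1$, $\ip{\one}{\zeta}=0$, and
$\nu:=\ip{\one}{\zeta^2}=(N^2-1)/(3N^2)\ge1/4$.

By Assumption~\ref{ass:balance}, sending $(e,r)$ to the edge $e\to\pi_r(e)$
identifies facts with ordered pairs of entities, and chains with sequences
$(e_0,\ldots,e_L)$. Define $N\times N$ matrices by
\[
 P_{ee'}=\frac{\ind{(e\to e')\in\gS}}{pN},\qquad
 J_{ee'}=\frac1N,\qquad Q=P-J .
\]

Besides Picard iteration and basic complex analysis, we quote two facts. The
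first is Hoeffding's lemma: $1-p+p\exp(c)\le\exp(pc+c^2/8)$ for $p\in[0,1]$ and
$c\in\R$ \citep{hoeffding}. The second is that the unit sphere of an
$N$-dimensional Euclidean space contains a $1/4$-net of at most $9^N$ points
\citep[Lemma~5.2]{vershynin}.

\begin{lemma}[Two bounds on the held set]\label{lem:mask}
With probability at least $1-\delta$,
\begin{equation}\label{eq:good}
 \|Q\|\le6\sqrt\eta/p
 \qquad\text{and}\qquad
 |\ip{\zeta^2}{Q\one}|\le2\eta/p .
\end{equation}
\end{lemma}
\begin{proof}
\step{1. A linear tail bound.}
Let $\xi_a=\ind{a\in\gS}$. Any $k$ distinct facts are all retained with
probability at most $p^k$. For $c_a\ge0$, the product
$\prod_a\exp(c_a\xi_a)=\prod_a(1+(\exp(c_a)-1)\xi_a)$ expands with nonnegative
coefficients, so its mean is at most $\prod_a(1-p+p\exp(c_a))$. Hoeffding's
lemma gives $\E\exp(\sum_ac_a(\xi_a-p))\le\exp(\sum_ac_a^2/8)$. The same
argument for $\gH$ gives this bound when all $c_a\le0$. For general real $c$,
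split the sum by the sign of $c_a$ and apply Cauchy--Schwarz to get the bound
$\exp(\sum_ac_a^2/4)$. Now take $c_{e\to e'}=2su_eu'_{e'}$, where $s>0$ and
$\|u\|,\|u'\|\le1$. Then $\sum_ac_a(\xi_a-p)=2spN^2\ip{u}{Qu'}$ and
$\sum_ac_a^2/4\le N^2s^2$, so Markov's inequality yields
\begin{equation}\label{eq:tail}
 \Pr\bigl(\ip{u}{Qu'}>s/p\bigr)\le\exp(-N^2s^2).
\end{equation}

\step{2. Two applications.}
With $u=\pm\zeta^2$, $u'=\one$ and $s=2\eta$, the second bound in
\eqref{eq:good} fails with probability at most $2(\delta/2)^4\le\delta/2$. For
the first, moving two unit vectors $u,u'$ to their nearest net points changes
$\ip{u}{Qu'}$ by at most $\|Q\|/2$. Hence $\|Q\|$ is at most twice the maximum
of $\ip{u}{Qu'}$ over pairs of net points. With $s=3\sqrt\eta$, the failure
probability is at most $81^N\exp(-9N^2\eta)\le\delta/2$, because
$8N^2\eta\ge N\log81$ and $N^2\eta\ge\log(2/\delta)$.
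\end{proof}

From now on we fix a held set satisfying \eqref{eq:good}.

\begin{lemma}[Chain moments]\label{lem:moments}
The reasoning population is nonempty, and every event $\{a_{\ell j}=a\}$ has
probability $O(1/D)$ under both $\Pr_{\rm at}$ and $\Pr_S$. The table
\begin{equation}\label{eq:v}
 v_a=\Bigl(\beta+\frac{\lambda D}{L}\Pr\nolimits_S(a_1=a)\Bigr)y_a
\end{equation}
has entries $O(1)$ and satisfies
\begin{align}
 \E_S[y_{a_\ell}v_{a_\ell}]
   &=\nu_\ell\,(\beta+\lambda/z)+O(\eta),\label{eq:train}\\
 \E_{H,\ell}[y_{a_\ell}v_{a_{\ell j}}]
   &=\nu_H\,\beta\,\ind{j=\ell}+O(\eta).\label{eq:test}
\end{align}
Here $\nu_\ell=\E_S\,y_{a_\ell}^2$ and $\nu_H=|\gH|^{-1}\sum_{a\in\gH}y_a^2$ are
both at least $1/8$.
\end{lemma}
\begin{proof}
\step{1. Walks.}
Let $d=Q\one=P\one-\one$, so that $d=O(\sqrt\eta)$. Since $|\gS|=pN^2$ exactly,
$d$ has mean zero. Thus $Pd=Qd=O(\eta)$, and because $\|P\|=O(1)$,
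\begin{equation}\label{eq:walk}
 P^k\one=\one+d+Pd+\cdots+P^{k-1}d=\one+d+O(\eta)\qquad(1\le k\le L).
\end{equation}
Likewise $(P^\top)^k\one=\one+O(\sqrt\eta)$. The entries of all these vectors
lie in $[0,p^{-L}]$. Therefore
\begin{gather*}
 Z:=\ip{\one}{P^L\one}=1+O(\eta),\qquad
 h:=P^{L-1}\one/Z=\one+d+O(\eta),\\
 \mu_\ell:=\bigl((P^\top)^\ell\one\bigr)\bigl(P^{L-\ell}\one\bigr)/Z
   =\one+O(\sqrt\eta).
\end{gather*}
The weight $\prod_{i=1}^LP_{e_{i-1}e_i}$ equals $(pN)^{-L}$ on reasoning chains,
vanishes on other chains, and has total $NZ$. So reasoning chains form a
fraction $p^LZ\ge p^L/2$ of all chains, and $\Pr_S$ is this weight divided by
$NZ$. Summing out the other states gives $\Pr_S(e_\ell=e)=(\mu_\ell)_e/N$ and
$\Pr_S(e_0=e,\,e_1=e')=P_{ee'}h_{e'}/N$. In particular,
\begin{equation}\label{eq:vedge}
 v_{e\to e'}=\Bigl(\beta+\frac\lambda L\,NP_{ee'}h_{e'}\Bigr)\zeta_{e'} .
\end{equation}
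Under $\Pr_{\rm at}$ the tuple $(e_{\ell-1},r_1,\ldots,r_L)$ is uniform, since
relations are permutations. Hence $\Pr_{\rm at}(a_{\ell j}=a)=1/D$ and
$\Pr_S(a_{\ell j}=a)\le2p^{-L}/D$. This also gives $v_a=O(1)$.

\step{2. Retained facts.}
We have $\nu_\ell=\ip{\mu_\ell}{\zeta^2}=\nu+O(\sqrt\eta)\ge1/8$. On retained
edges $NP_{ee'}=1/p$, so by \eqref{eq:vedge} the error in \eqref{eq:train} is
$\lambda/z$ times
\[
 \ip{\mu_\ell\zeta^2}{h-\one}
 =\ip{\zeta^2}{d}+\ip{(\mu_\ell-\one)\zeta^2}{d}+O(\eta).
\]
The first term is $O(\eta)$ by \eqref{eq:good}, and the second is $O(\eta)$ by
Cauchy--Schwarz.

\step{3. Held facts.}
Under $\E_{H,\ell}$ the fact $a_\ell$ is uniform on $\gH$, so it equals
$e\to e'$ with probability
$(1-pNP_{ee'})/(qN^2)=\frac1N(J-\frac pqQ)_{ee'}$. Thus
$\nu_H=\nu-\frac pq\ip{\one}{Q\zeta^2}\ge1/8$. On $\gH$ we have $v_a=\beta y_a$,
which proves \eqref{eq:test} for $j=\ell$. For $j\ne\ell$, the relation $r_j$ is
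uniform and independent of $a_\ell$. By \eqref{eq:vedge} and $J\zeta=0$, the
average of $v$ over the edges leaving $e$ is $\frac\lambda L[P(h\zeta)]_e$.
Hence
\[
 \E_{H,\ell}[y_{a_\ell}v_{a_{\ell j}}]
 =-\frac{\lambda p}{Lq}\,\ip{P(h\zeta)}{Q\zeta}=O(\eta),
\]
because $Q\zeta$ and $P(h\zeta)=Q\zeta+P((h-\one)\zeta)$ are both
$O(\sqrt\eta)$.
\end{proof}

The vector field $-\nabla\mathcal L_\beta(\theta)$ and the error
$\mathcal E_H(\theta)$ are polynomials in their arguments. We use the same
polynomials for complex $\beta$ and $\theta$. Time remains real.

\begin{lemma}[The flow at complex weights]\label{lem:flow}
For $|\beta|\le2$ the flow exists on $[0,\tau]$. There are a number $\gamma>0$,
independent of $\beta$, and a holomorphic function $G$ on $|\beta|<2$ such that
\[
 \mathcal E_H(\theta_\beta(\tau))=\frac{\nu_H}2-\gamma\,G(\beta),
 \qquad G(\beta)=g(\beta)+O(\eta).
\]
\end{lemma}
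\begin{proof}
\step{1. The parameters move little.}
With $R_\ell=y_{a_\ell}-f_\ell$ and
$\mathcal T_\ell=\beta\,\ind{\ell=1}\E_{\rm at}+\frac\lambda L\E_S$, the flow is
\begin{equation}\label{eq:flow}
\begin{gathered}
 \dot b_a=\sum_{\ell,j}\mathcal T_\ell
     \bigl[R_\ell C_{j\ell}w_{r_j}\ind{a_{\ell j}=a}\bigr],\qquad
 \dot w_r=\sum_{\ell,j}\mathcal T_\ell
     \bigl[R_\ell C_{j\ell}b_{a_{\ell j}}\ind{r_j=r}\bigr],\\
 \dot C_{j\ell}=\mathcal T_\ell\bigl[R_\ell w_{r_j}b_{a_{\ell j}}\bigr].
\end{gathered}
\end{equation}
On the polydisc $\|\theta-\theta_0\|_\infty\le1$ every factor is $O(1)$. By
Lemma~\ref{lem:moments}, the right-hand sides there satisfy
$|\dot b_a|\le K_1/D$ and $|\dot w_r|,|\dot C_{j\ell}|\le K_1\|b\|_\infty$ for
some $K_1=O(1)$. Take $N\ge K_1\tau$, and run Picard iteration on $[0,\tau]$
from the constant path $\theta_0$. By induction, each iterate has
$\|b\|_\infty\le K_1\tau/D$, has all entries of $w$ and $C$ within
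$K_1^2\tau^2/D$ of their initial values, and so stays in the polydisc. The
iterates are polynomials in $(t,\beta)$. They converge uniformly in $(t,\beta)$,
since the vector field is Lipschitz on the polydisc, uniformly for
$|\beta|\le2$. Thus the flow exists, is holomorphic in $|\beta|<2$, and obeys
$\|\theta_\beta(t)-\theta_0\|_\infty=O(1/D)$.

\step{2. Two integrations.}
In the equation for $\dot b_a$, replace $R_\ell$, $w$ and $C$ by their initial
values. This changes each integrand by $O(1/D)$ on an event of probability
$O(1/D)$, so $\dot b_a=v_a/D+O(D^{-2})$. Integrating, for $a=(e,r)$,
\begin{equation}\label{eq:score}
 w_r(t)\,b_a(t)=t\,v_a/D+O(D^{-2}).
\end{equation}
Let $\ell\ge2$, so that column $\ell$ of $C$ starts at zero. By
\eqref{eq:flow} and \eqref{eq:score},
$\dot C_{\ell\ell}=\frac{\lambda t}{LD}\E_S[y_{a_\ell}v_{a_\ell}]+O(D^{-2})$.
Integrating again and using \eqref{eq:train},
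\begin{equation}\label{eq:gate}
 C_{\ell\ell}(\tau)=\frac{\tau^2}{2LD}
   \bigl[\nu_\ell\,\lambda(\beta+\lambda/z)+O(\eta)\bigr].
\end{equation}

\step{3. The held error.}
For $\ell\ge2$ every $C_{j\ell}$ is $O(1/D)$. At time $\tau$, \eqref{eq:score}
therefore gives $f_\ell=\frac\tau D\sum_jC_{j\ell}v_{a_{\ell j}}+O(D^{-3})$ and
$f_\ell^2=O(D^{-4})$. By \eqref{eq:test}, \eqref{eq:gate} and
$\nu_H\nu_\ell\ge1/64$,
\[
 \tfrac12\E_{H,\ell}(f_\ell-y_{a_\ell})^2
 =\frac{\nu_H}2-\frac\tau D\,\nu_H\beta\,C_{\ell\ell}
      +O\Bigl(\frac\eta{D^2}\Bigr)
 =\frac{\nu_H}2-\frac{\tau^3\nu_H\nu_\ell}{2LD^2}\bigl[g(\beta)+O(\eta)\bigr].
\]
Average over $\ell=2,\ldots,L$, and let $\gamma$ be the average of the positive
numbers $\tau^3\nu_H\nu_\ell/(2LD^2)$. The resulting $G$ is holomorphic because
it is a polynomial in $\theta_\beta(\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\step{1. The center.}
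Put $\sigma=\sqrt{z^2-z+1}$ and $x_\pm=2-z\pm\sigma$, so that
$\bar\beta=\bar\beta(z)=1/x_+$. Then
\begin{equation}\label{eq:factor}
 z\,g'(\beta)=1+2(z-2)\beta+3(1-z)\beta^2=(1-x_+\beta)(1-x_-\beta).
\end{equation}
Squaring shows that $\max\{z-\frac12,\,1-z\}<\sigma<z+1$ for every $z>0$. Hence
$x_-<1$, $\frac32<x_+<3$, and $dx_+/dz=-1+(z-\frac12)/\sigma<0$. So $\bar\beta$
lies in $(1/3,2/3)$ and strictly increases with $z$.

\step{2. The minimizer.}
Let $\Omega$ be the closed complex disc with diameter $[0,1]$. On $\Omega$, the
factor $1-x_-\beta$ has real part at least $\min\{1,1-x_-\}>0$. By
\eqref{eq:factor}, the only zero of $g'$ in $\Omega$ is the simple zero
$\bar\beta$, and
\begin{equation}\label{eq:lower}
 |g'(\beta)|\ge\kappa\,|\beta-\bar\beta|\quad\text{on }\Omega,
 \qquad \kappa=\min\{1,1-x_-\}/z .
\end{equation}
In particular, $|g'|\ge\kappa/3$ on $\partial\Omega$. On the event of
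Lemma~\ref{lem:mask}, Lemma~\ref{lem:flow} and Cauchy's estimate give
$G'-g'=O(\eta)$ on $\Omega$. For small $\eta_0$ we thus have $|G'-g'|<|g'|$ on
$\partial\Omega$. By Rouch\'e's theorem, $G'$ has exactly one zero $\beta^*$ in
$\Omega$.

The function $G$ is real on $[0,1]$, and its maximizers there are the
minimizers of the held error. The points $0$ and $1$ lie on $\partial\Omega$,
and $g'(0)=1/z$ and $g'(1)=-1$, so $G'(0)>0>G'(1)$. Every maximizer of $G$ on
$[0,1]$ is therefore an interior critical point, and must equal $\beta^*$. One
exists by compactness. Finally, \eqref{eq:lower} gives
\[
 \kappa\,|\beta^*-\bar\beta|\le|g'(\beta^*)-G'(\beta^*)|=O(\eta).
\]
This is the claimed bound, and for small $\eta_0$ it places $\beta^*$ in
$(1/3,2/3)$.
\end{proof}

\end{document}
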